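\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{A note on the permutation distribution of generalized correlation coefficients when one matrix is arbitrary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
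For every large $N$ we construct a symmetric $N\times N$ matrix $a$ such that, for \emph{every} real matrix $b$ giving positive variance, the standardized permutation distribution of $\sum a_{ij}b_{ij}$ is within $(\log N)^C/N$ of the normal in Kolmogorov distance. This matrix misses Daniels' row sum condition by a factor of order $\log N$. Among symmetric matrices with total sum zero and row sums not all zero, none gives a uniform error below $1/(2N)$, and under Daniels' condition the uniform error stays bounded away from zero.
\end{abstract}

\section{Introduction}

Many permutation tests compare two real $N\times N$ matrices through the generalized correlation coefficient
\begin{align*}
\Gamma=\sum_{i=1}^N\sum_{j=1}^N a_{ij}b_{\pi(i)\pi(j)},
\end{align*}
where $\pi$ is a uniform permutation of $[N]=\{1,\dots,N\}$. Write $a_{i+}=\sum_j a_{ij}$, and let $\cA_N$ be the set of symmetric matrices with $\sum a_{ij}=0$ whose row sums are not all zero. For $a\in\cA_N$, put
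\begin{align*}
h(a)=\frac{\sum_{i,j,k}a_{ij}a_{ik}}{N^3(\max|a_{ij}|)^2}\in(0,1].
\end{align*}
We refer to $h(a)\asymp1$ as Daniels' condition. \citet{daniels} used it to prove a central limit theorem for antisymmetric matrices. The symmetric version reads as follows.

\begin{theorem}[\citealp{zhuchen}]\label{zc}
If $a,b\in\cA_N$, $h(a)\asymp1$ and $h(b)\asymp 1$, then
\begin{align*}
\frac{N^{3/2}\,\Gamma}{2\sqrt{(\sum a_{i+}^2)(\sum b_{i+}^2)}}\rightarrow_d N(0,1),\text{ as }N\rightarrow\infty.
\end{align*}
\end{theorem}

The requirement on $b$ rules out several standard choices.
\begin{enumerate}
\item In the unbiased MMD statistic of \citet{gretton}, the off-diagonal row sums of $b$ are all zero.
\item In the weighted edge-count test of \citet{ccs}, the weights that minimize the variance make these row sums equal, so they vanish after centering.
\item In the association test of \citet{fr}, $b$ is the adjacency matrix of a sparse graph.
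\end{enumerate}

Many other sufficient conditions are known. \citet{be} split $\Gamma$ into a linear and a degenerate part, and found both normal and non-normal limits. \citet{pham} gave three sets of conditions for normality, and \citet{lzc} gave conditions that cover sparse as well as dense graphs. Error bounds were obtained by \citet{zhao} and \citet{bc}, and for exchangeable tensors by \citet{dt}. \citet{lsx} proved moderate deviation bounds. These results either restrict both matrices or have error terms that depend on both, and in the classical examples the error bounds are of order $N^{-1/2}$. We know of none that gives a vanishing error uniformly in $b$.

The furthest one could hope to improve Theorem~\ref{zc} in $b$ is to assume nothing about $b$. There is a precedent for the single-index statistic $\sum u_iv_{\pi(i)}$. When the $u_i$ are normal scores, it is asymptotically normal for all nonconstant $v$, as one sees by coupling the scores with Gaussian order statistics in the manner of \citet{hajek}. That coupling sorts $N$ independent variables. It has no counterpart for matrices, because one permutation of $N$ indices cannot sort $\binom N2$ entries.

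In this note, we ask whether a single matrix $a$ can nevertheless serve for all $b$, and how accurately. Since the normalizing constant in Theorem~\ref{zc} can vanish, we standardize by the exact variance and define
\begin{align*}
\Delta(a)=\sup_{b}\ \sup_{x\in\mathbb R}\left|\pr\left(\frac{\Gamma-\ep\Gamma}{\sqrt{\var\,\Gamma}}\le x\right)-\Phi(x)\right|.
\end{align*}
Here $b$ ranges over all real $N\times N$ matrices with $\var\,\Gamma>0$. In particular, $b$ may be sparse, degenerate, dominated by one entry, or chosen after seeing $a$. We show that the infimum of $\Delta(a)$ over $\cA_N$ is $1/N$ up to logarithmic factors. For weighted sums of independent variables with bounded fourth moments, \citet{ks} obtained the rate $1/N$ for \emph{most} weight vectors. Our bound concerns every direction in a space of dimension about $N^2/2$. We also find the order of $\log\Delta(a)$ for the best $a$ with $h(a)$ above a given small level, and we characterize $\Delta(a)\rightarrow0$ for matrices with zero diagonal whose linear and degenerate parts are both nonzero.

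\section{Main theorem}

\begin{theorem}\label{main}
There are absolute constants $c,C,N_0>0$ such that the following hold for $N\ge N_0$.
\begin{enumerate}
\item[(i)] Every $a\in\cA_N$ satisfies
\begin{align*}
\Delta(a)\ge\max\left\{\frac1{2N},\ \Phi\big(-h(a)^{-1/2}\big)\right\}.
\end{align*}
\item[(ii)] There is an $a\in\cA_N$ with zero diagonal such that
\begin{align*}
h(a)\ge\frac{c}{\log N},\qquad \Delta(a)\le\frac{(\log N)^C}{N}.
\end{align*}
\end{enumerate}
\end{theorem}

By (i), the condition on $b$ in Theorem~\ref{zc} cannot be dropped for any sequence $a$ that satisfies Daniels' condition. Also by (i), an error that decays like a power of $N$ forces $h(a)=O(1/\log N)$. So in (ii) the order of $h(a)$ is optimal, and the error is optimal up to the logarithmic factor. We do not know whether that factor is needed, and (i) makes no claim about matrices whose row sums all vanish. The matrix in (ii) is obtained by a random construction that succeeds with probability tending to one. It is meant as an extremal example, not as a proposal for a test.

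\begin{proof}[Proof of (i)]
Take $b_{ij}=v_i+v_j$ with $v_i=I_{i=1}-1/N$. Then $\Gamma=2a_{\pi^{-1}(1)+}$. This variable has mean zero and variance $4h(a)N^2\max a_{ij}^2$, and $|\Gamma|\le 2N\max|a_{ij}|$. After standardization it is therefore bounded by $h(a)^{-1/2}$. It also has an atom of mass at least $1/N$.
\end{proof}

For (ii), we expand the characteristic function according to the set of indices involved, in the spirit of the decomposition of generalized $U$-statistics by \citet{jn}. A union bound controls the terms with few indices, and this suffices when the coefficients have moderate norm outside a small index set. All other coefficients are reduced to that case by two rounds of Weyl differencing, a device used for quadratic statistics by \citet{gotze}.

From now on $\ell=\log N$, $N$ is large, and $c,C$ are positive absolute constants that may change from line to line.

\subsection{The construction}

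A \emph{cell} is a set of one or two indices, and an \emph{array} $\eta=(\eta_e)$ assigns a number to each cell of $[N]$. We write $\eta=(\alpha,\beta)$ for its parts on singletons and on pairs, and $\|\eta\|$ for its Euclidean norm. \emph{Row} $s$ consists of the cells that contain $s$. The array $\eta_S$ agrees with $\eta$ on cells contained in $S$ and is zero elsewhere. We say that $\eta$ is \emph{supported on} $S$ if $\eta=\eta_S$.

Let $\cH$ be the space of real arrays with $\sum_i\alpha_i=0$ and $\sum_{j\ne i}\beta_{ij}=0$ for all $i$, and let $\Pi$ be the orthogonal projection onto $\cH$. Then $\cH^\perp$ consists of the arrays that are constant on singletons and of the form $r_i+r_j$ on pairs. Least squares gives, for a real array $\zeta$ that vanishes on singletons,
\begin{align}\label{proj}
\|\zeta\|^2-\|\Pi\zeta\|^2=\frac1{N-2}\sum_j\Big(\sum_{k\ne j}\zeta_{jk}\Big)^2-\frac{2}{(N-1)(N-2)}\Big(\sum_{j<k}\zeta_{jk}\Big)^2.
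\end{align}

For a real array $A=(u,g)$, put $W_A(\eta)=\sum_e\eta_eA_{\pi(e)}$. The two parts of $\cH$ are inequivalent irreducible representations of the symmetric group, of dimensions $N-1$ and $N(N-3)/2$. Schur orthogonality gives the usual moment formulas: for $A\in\cH$ and $\xi=(\alpha,\beta)\in\cH$,
\begin{align}\label{variance}
\ep W_A(\xi)=0,\qquad \ep W_A(\xi)^2=\frac{\|\alpha\|^2\|u\|^2}{N-1}+\frac{2\|\beta\|^2\|g\|^2}{N(N-3)}.
\end{align}
For $A\notin\cH$ the last expression is an upper bound, because $W_A(\xi)=W_{\Pi A}(\xi)$.

Given $A\in\cH$ and $\rho,\rho'>0$, define
\begin{align}\label{matrix}
a_{ii}=0,\qquad a_{ij}=\rho(u_i+u_j)+\rho'g_{ij}\quad(i\ne j).
\end{align}
Any $b$ can be written off the diagonal as $(b_{ij}+b_{ji})/2=\bar b+v_i+v_j+w_{ij}$ with $(v,w)\in\cH$, as in \citet{be}. Replacing $\pi$ by $\pi^{-1}$ turns $\Gamma$ into $W_A(\xi)$ with $\xi=(2(N-2)\rho v,\,2\rho'w)$. Thus the possible laws of $\Gamma$ are exactly the laws of $W_A(\xi)$, $\xi\in\cH$.

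Now let $U_j=\Phi^{-1}(V_j)$, where $V_j$ is uniform on $((j-1)/N,j/N)$, and let $G_{jk}$, $j<k$, be standard normal. All these variables are independent. We take
\begin{align*}
A=(u,g)=\Pi(U,G),\qquad \rho=\rho'=1.
\end{align*}
Let $F_u$ and $\phi_u$ be the empirical distribution function and characteristic function of $u_1,\dots,u_N$.

\begin{lemma}\label{basic}
With probability tending to one,
\begin{enumerate}
\item[(a)] $\max|A_e|\le C\sqrt\ell$, and $\|A_S\|\le C(|S|+\ell)$ for all $S$;
\item[(b)] $\sup|F_u-\Phi|\le\ell/N$ and $\int|x|\,|F_u(x)-\Phi(x)|\,dx\le\ell^2/N$;
\item[(c)] $|\phi_u(t)-e^{-t^2/2}|$ is at most $\ell^2t^2/N$ for all $t$, and at most $\ell/\sqrt N$ for $|t|\le N^3$;
\item[(d)] $|\ep_\pi W_A(\xi)^2-1|\le C\ell^2/N$ for all $\xi\in\cH$ with $\|\xi\|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The average of the laws of the $U_j$ is standard normal, so $\max|U_j|\le2\sqrt\ell$ with probability at least $1-2/N$. The Gaussian vector $g$ has covariance at most the identity. Gaussian concentration gives $\pr(\|g_S\|>v+2\sqrt{v\ell})\le N^{-2v}$ for $|S|=v$, and a union bound proves (a).

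The empirical distribution function of $U$ is within $1/N$ of $\Phi$. Integrating shows that the mean $\bar U$ is $O(\sqrt\ell/N)$. As $u_j=U_j-\bar U$, this gives (b). Integrating $e^{\ii tx}-1-\ii tx$ by parts against $F_u-\Phi$ gives the first bound in (c). For the second, $N^{-1}\sum e^{\ii tU_j}$ has mean $e^{-t^2/2}$, so Hoeffding's inequality on a grid of mesh $1/N$ bounds its error by $C\sqrt{\ell/N}$. Centering adds at most $|t\bar U|e^{-t^2/2}$. Finally, (d) follows from \eqref{variance}, from (b), and from the fact that $\|g\|^2$ is chi-squared with $N(N-3)/2$ degrees of freedom.
\end{proof}

\subsection{Arrays supported on few indices}

Write $W=W_A$. For a complex array $\eta$, let $\phi(\eta)=\ep_\pi e^{\ii W(\eta)}$ and $q(\eta)=\sum_e\eta_e^2$. For real $\eta$ we have $\phi(\eta)=\phi(\Pi\eta)$. If $\eta$ is supported on $S$, define
\begin{align*}
\delta_S(\eta)=\sum_{T\subset S}(-1)^{|S\setminus T|}e^{-q(\eta-\eta_T)/2}\phi(\eta_T).
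\end{align*}
This vanishes whenever row $s$ of $\eta$ is zero for some $s\in S$. Since $\phi$ is invariant under relabelling, $\delta_S$ makes sense for any set $S$ of at most $N$ symbols. Inclusion--exclusion gives, for every array $\eta$,
\begin{align}\label{expansion}
\phi(\eta)=\sum_{v=0}^Nf_v(\eta),\qquad f_v(\eta)=\sum_{|S|=v}e^{-q(\eta-\eta_S)/2}\delta_S(\eta_S).
\end{align}
Put $\eps_0=\eps_1=1$, and $\eps_v=N^{-\max(1,v/3)}$ for $v\ge2$.

\begin{lemma}\label{local}
With probability tending to one,
\begin{align*}
|\delta_S(\eta)|\le\ell^{Cv}\eps_v\exp\{C(v+\ell)\|\im\eta\|\}
\end{align*}
simultaneously for all $S$ with $1\le v=|S|\le\ell^4$ and all $\eta$ supported on $S$ with $\|\re\eta\|\le N^2$ and $\|\im\eta\|\le\ell$.
\end{lemma}

\begin{proof}
We may take $S=[v]$. Condition on a vector $u$ that satisfies Lemma~\ref{basic}(c). In the first two steps, $\eta=(\alpha,\beta)$ is a fixed real array with $\|\eta\|\le N^3$.

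\emph{Step 1: separating singletons from pairs.} Let $\chi_s(j)=e^{\ii\alpha_su_j}-e^{-\alpha_s^2/2}$. For $Q\subset S$ and an injection $x:Q\rightarrow[N]$, put
\begin{align*}
H_Q(x)&=\sum_{T\subset Q}(-1)^{|Q\setminus T|}\exp\Big\{\ii\sum_{\{s,s'\}\subset T}\beta_{ss'}g_{x(s)x(s')}-\tfrac12\|\beta-\beta_T\|^2\Big\},\\
\omega_Q(x)&=\prod_{s\in Q}e^{\ii\alpha_su_{x(s)}}\ \ep\Big(\prod_{s\in S\setminus Q}\chi_s(\pi(s))\ \Big|\ \pi|_Q=x\Big).
\end{align*}
The exponential indexed by $T$ equals $\sum_{Q\subset T}H_Q$. Substituting this in the definition of $\delta_S$ and summing over $T\supset Q$, we obtain
\begin{align}\label{split}
\delta_S(\eta)=\sum_{Q\subset S}\ep_x\big(\omega_Q(x)H_Q(x)\big),
\end{align}
where $x$ is a uniform injection. Note that $|H_\emptyset|\le1$, and that $H_Q=0$ if $|Q|=1$.

Let $r=|S\setminus Q|$. The sum of $\prod_s\chi_s(j_s)$ over distinct $j_s\notin x(Q)$ equals
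\begin{align*}
\sum_{\sigma}\operatorname{sign}(\sigma)\prod_{\text{cycles $O$ of }\sigma}\ \sum_{j\notin x(Q)}\ \prod_{s\in O}\chi_s(j),
\end{align*}
where $\sigma$ runs over the permutations of $S\setminus Q$. A cycle $O$ contributes at most $(2\ell\sqrt N)^{|O|}$ in modulus. This follows from Lemma~\ref{basic}(c) if $|O|=1$, and from $|\chi_s|\le2$ otherwise. Hence
\begin{align}\label{omega}
\max|\omega_Q|\le r!\,(4\ell/\sqrt N)^r.
\end{align}

\emph{Step 2: a high moment in $G$.} Let $n=|Q|\ge2$, and set
\begin{align*}
p=2\lceil\ell^{14}\rceil,\qquad m=np,\qquad d=\min(n,3),\qquad\varrho=\big(N/(4m)\big)^{1/d}.
\end{align*}
Since $\omega_Q$ does not depend on $G$,
\begin{align*}
\ep_G\big|\ep_x(\omega_QH_Q)\big|^p\le(\max|\omega_Q|)^p\ \ep_{x_1,\dots,x_p}\Big|\ep_G\prod_{t=1}^pH_Q^{\pm}(x_t)\Big|,
\end{align*}
where the $x_t$ are independent and $\pm$ indicates that half of the factors are conjugated. Fix the $x_t$. Call a slot $(t,s)\in[p]\times Q$ and its label $x_t(s)$ \emph{private} if no other slot has that label. Let $\nu$ be the number of private slots.

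Expand the product as a signed sum over $T_1,\dots,T_p\subset Q$. For each slot $(t,s)$ that is not private, fix whether $s\in T_t$. There are at most $2^m$ ways to do so. For a private label $j=x_t(s)$ let $y_j=I_{s\in T_t}$, and for every other label let $y_j=1$. The combined coefficient of $g$ in the exponent is an array $\zeta(y)$ of the form $\zeta(y)_{jk}=y_jy_k\zeta_{jk}$, where $\zeta$ is supported on at most $m$ labels. A pair that contains a private label receives a contribution from at most one $t$. Therefore
\begin{align*}
\sum_t\|\beta-\beta_{T_t}\|^2=K+\|\zeta\|^2-\|\zeta(y)\|^2,
\end{align*}
where $K\ge0$ does not depend on $y$. As $\ep_Ge^{\ii\langle\zeta(y),g\rangle}=e^{-\|\Pi\zeta(y)\|^2/2}$, the expectation of the term is, up to its sign,
\begin{align}\label{term}
\exp\{-\tfrac12K-\tfrac12\|\zeta\|^2+\tfrac12P(y)\},\qquad P(y)=\|\zeta(y)\|^2-\|\Pi\zeta(y)\|^2.
\end{align}

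Use \eqref{proj} and $y_j^2=y_j$ to write $P$ as a multilinear polynomial in the private variables. A monomial from the first sum in \eqref{proj} involves at most three labels. If it involves three private labels, they belong to the same $x_t$, so $n\ge3$. These monomials thus have degree at most $d$, and their absolute coefficients sum to at most $2m\|\zeta\|^2/(N-2)$. The other monomials have degree at most $4\le2d$, and their absolute coefficients sum to at most $m^2\|\zeta\|^2/((N-1)(N-2))$. It follows that $|P(y)|\le\|\zeta\|^2$ for all complex $y$ with $\max|y_j|\le\varrho$. So the exponential in \eqref{term} has modulus at most one on this polydisc.

Its alternating sum over $y\in\{0,1\}^\nu$ is, up to sign, the integral over $[0,1]^\nu$ of its mixed derivative in all $\nu$ variables. By Cauchy's estimate, this is at most $(\varrho-1)^{-\nu}$ in modulus. Hence $|\ep_G\prod H_Q^\pm(x_t)|\le2^m(\varrho-1)^{-\nu}$.

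Now reveal the $m$ labels one at a time. Each repeats an earlier label with conditional probability at most $2m/N$, and $k$ repeats leave $\nu\ge m-2k$. Since $\varrho^2\le N/(4m)$,
\begin{align*}
\ep\,2^m(\varrho-1)^{-\nu}\le2^m(\varrho-1)^{-m}(1+2m\varrho^2/N)^m\le(6/\varrho)^m.
\end{align*}
The $L^p$ norm of the term $Q$ in \eqref{split} is therefore at most $6^n(4m/N)^{\max(1,n/3)}\max|\omega_Q|$. Together with \eqref{omega} and $n+r=v$, this gives
\begin{align*}
\big(\ep_G|\delta_S(\eta)|^p\big)^{1/p}\le\ell^{Cv}\eps_v.
\end{align*}

\emph{Step 3: all real arrays.} The real arrays on $S$ of norm at most $N^3$ have an $N^{-2v}$-net with at most $(3N^{3+2v})^{v^2}\le e^{p/2}$ points. At each point, $|\delta_S|$ exceeds $e$ times the last bound with probability at most $e^{-p}$. We take a union bound over these points and over $v\le\ell^4$. Under Lemma~\ref{basic}(a), $\delta_S$ has Lipschitz constant at most $C2^v\ell^4$ on real arrays. Thus, with probability tending to one, $|\delta_S(\eta)|\le\ell^{Cv}\eps_v$ for all real $\eta$ with $\|\eta\|\le N^3$.

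\emph{Step 4: complex arrays.} Lemma~\ref{basic}(a) gives, for every complex $\eta$ on $S$,
\begin{align}\label{crude}
|\delta_S(\eta)|\le2^v\exp\{\tfrac12\|\im\eta\|^2+C(v+\ell)\|\im\eta\|\}.
\end{align}
Let $\eta$ be as in the lemma, with $\im\eta\ne0$. On the strip $0\le\im z\le1$ consider the bounded analytic function
\begin{align*}
z\mapsto e^{-z^2}\delta_S\big(\re\eta+z\ell\,\im\eta/\|\im\eta\|\big).
\end{align*}
On the real line its modulus is at most $\ell^{Cv}\eps_v$, by Step 3 when $|z|\le N$ and by \eqref{crude} when $|z|>N$. On $\im z=1$ its modulus is at most $\ell^{Cv}\eps_ve^{C\ell(v+\ell)}$, by \eqref{crude} and $\eps_v\ge e^{-v\ell}$. The three lines theorem at $z=\ii\|\im\eta\|/\ell$ completes the proof.
\end{proof}

We now fix an $A$ for which the conclusions of Lemmas~\ref{basic} and~\ref{local} hold.

\subsection{Summing the expansion}

The next lemma shows how zero row sums prevent the number of index sets in \eqref{expansion} from contributing powers of $N$.

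\begin{lemma}\label{summation}
Let $\lambda\in\cH$ and $J\subset[N]$. Let $X$ be a set of $r$ further symbols, and let $e_1,\dots,e_k$ be cells of $J\cup X$, not necessarily distinct, that cover $X$. Let $I$ range over the injections $X\rightarrow[N]\setminus J$, extended by the identity on $J$. Suppose that $|R(I)|\le1$, and that $R(I)$ depends only on the values of $I$ at symbols lying in $e_t$ for at least two values of $t$. Then
\begin{align*}
\Big|\sum_IR(I)\prod_{t=1}^k\lambda_{I(e_t)}\Big|\le(|J|+r)^r(\sqrt2\|\lambda\|)^k.
\end{align*}
\end{lemma}

\begin{proof}
Suppose first that each symbol lies in at least two of the cells. Take absolute values, drop injectivity (with $\lambda_{ii}=0$ for pairs), and sum over one symbol at a time by the Cauchy--Schwarz inequality. This bounds the sum by the product of the $\ell^2$ norms of the $k$ factors, a case of the inequality of \citet{finner}. Each norm is at most $\sqrt2\|\lambda\|$.

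Otherwise some symbol $s$ lies in just one cell $e_t$. Sum over $I(s)$ first. Since $\lambda\in\cH$, the sum of $\lambda_{I(e_t)}$ over the permitted values of $I(s)$ is minus the sum over the forbidden values. This gives at most $|J|+r$ sums in which $s$ has been replaced by an element of $(J\cup X)\setminus e_t$. Each satisfies the hypotheses with $X\setminus\{s\}$ in place of $X$, and we conclude by induction.
\end{proof}

Call a pair $(\kappa,\lambda)$ of real arrays \emph{admissible} if
\begin{align*}
\kappa\text{ is supported on a set $J$ with }|J|\le\ell^2,\qquad\|\kappa\|\le N^{3/2},\qquad\lambda\in\cH,\qquad\|\lambda\|\le\ell^{2/3}.
\end{align*}

\begin{lemma}\label{tame}
Let $\eta=\kappa+\lambda$ with $(\kappa,\lambda)$ admissible, and let $D_v=\min_{|S|\le v}\|\eta-\eta_S\|$. Then
\begin{align*}
\Big|\phi(\eta)-\sum_{v\le\ell^4}f_v(\eta)\Big|\le e^{-\ell^2},\qquad|f_v(\eta)|\le\ell^{Cv}\eps_ve^{-D_v^2/2}\quad(v\le\ell^4).
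\end{align*}
\end{lemma}

\begin{proof}
Put $\eta(z)=\kappa+z\lambda$ for complex $|z|\le2$, and let $v\ge1$. We group the sets $S$ in $f_v(\eta(z))$ according to $S_0=S\cap J$, for which there are at most $(|J|+1)^v$ choices. Let $X$ be a set of $r=v-|S_0|$ symbols. For an array $w$ on the cells of $S_0\cup X$ that meet $X$, define
\begin{align*}
\Psi(w)=\exp\big\{-\tfrac12q\big(\eta(z)-\eta(z)_{S_0}\big)+\tfrac12q(w)\big\}\ \delta_{S_0\cup X}\big(\eta(z)_{S_0}+w\big).
\end{align*}
The group contributes $\frac1{r!}\sum_I\Psi(z\lambda^I)$, where $I$ is as in Lemma~\ref{summation} and $\lambda^I_e=\lambda_{I(e)}$.

For $s\in X$, let $w^\theta$ denote $w$ with row $s$ multiplied by $\theta$. Taylor's formula for an entire function $R$ reads
\begin{align*}
R(w)=R(w^0)+\sum_{e\ni s}w_e(\partial_eR)(w^0)+\sum_{e,e'\ni s}w_ew_{e'}\int_0^1(1-\theta)(\partial_e\partial_{e'}R)(w^\theta)\,d\theta.
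\end{align*}
Apply it to $\Psi$ for one symbol, then to each resulting coefficient function for the next symbol, and so on. This writes $\Psi$ as a sum of at most $(1+v+v^2)^r$ terms
\begin{align}\label{monomial}
w_{e_1}\cdots w_{e_k}R(w),\qquad k\le2r.
\end{align}
Here $R$ does not depend on row $s$ unless $s$ lies in at least two of the $e_t$. Moreover, $|R(w)|$ is at most the supremum of a $k$-th order derivative of $\Psi$ over the \emph{contractions} of $w$, that is, the arrays $(\theta_ew_e)$ with all $\theta_e\in[0,1]$.

Let $Z_s$ be the operation of setting row $s$ to zero. The operator $\prod_{s\in X}(1-Z_s)$ fixes $\Psi$. It also fixes each term \eqref{monomial} whose cells cover $X$, and it annihilates the others. We may therefore keep only the terms whose cells cover $X$. These have $k\ge r/2$, so for every $v$,
\begin{align}\label{order}
f_v(\eta(z))\text{ vanishes at $z=0$ to order at least }(v-|J|)/2.
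\end{align}

Now let $v\le\ell^4$. Consider a polydisc of radius $\ell^{-8}$ around a contraction of $z\lambda^I$. Its points are within $\ell^{-4}$ of the center in norm. By Lemma~\ref{local}, $|\Psi|\le\ell^{Cv}\eps_vB$ on this polydisc, with $B=\exp\{C\ell^{2/3}(v+\ell)\}$. When $z=1$ we may take $B=e^{-D_v^2/2}$ instead, because the center $w$ is then real and
\begin{align*}
\|\eta-\eta_{S_0}\|^2-\|w\|^2\ge\|\eta-\eta_{S_0\cup I(X)}\|^2\ge D_v^2.
\end{align*}
By Cauchy's estimate, the same bounds hold for $R(z\lambda^I)$ with a larger $C$. Lemma~\ref{summation} then gives $|f_v(\eta(z))|\le\ell^{Cv}\eps_vB$. This also holds for $f_0(\eta(z))=e^{-q(\eta(z))/2}$. The second assertion follows.

For the first assertion, write $\sum_{v\le\ell^4}f_v(\eta(z))=\sum_jc_jz^j$. By the bounds just proved, this function has modulus at most $e^{C\ell^{5/3}}\le e^{\ell^2}$ on $|z|\le2$, so $|c_j|\le2^{-j}e^{\ell^2}$. Let $n=2\lceil\ell^3\rceil$. By \eqref{expansion} and \eqref{order},
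\begin{align*}
c_j=\frac1{j!}\,\ep\big(e^{\ii W(\kappa)}(\ii W(\lambda))^j\big)\qquad(j\le n).
\end{align*}
Applying these two facts to the admissible pair $(0,\lambda)$ shows that $\ep W(\lambda)^n/n!\le2^{-n}e^{\ell^2}$. Taylor's formula for $e^{\ii W(\lambda)}$ now yields
\begin{align*}
\Big|\phi(\eta)-\sum_jc_j\Big|\le\frac{\ep W(\lambda)^n}{n!}+\sum_{j\ge n}|c_j|\le3\cdot2^{-n}e^{\ell^2}\le e^{-\ell^2}.
\end{align*}
\end{proof}

Call $\xi\in\cH$ \emph{tame} if $\xi=\Pi\kappa+\lambda$ for an admissible pair. Let $d_k(\xi)$ be the minimum of $\|\xi-\Pi\kappa'\|$ over real arrays $\kappa'$ supported on at most $k$ indices. If $\xi=\Pi\eta$, then $D_k\ge d_k(\xi)$. Splitting the sum in Lemma~\ref{tame} after $v=1$, or after $v=14$, we find that every tame $\xi$ satisfies
\begin{align}\label{decay}
|\phi(\xi)|\le\ell^C\big(e^{-d_1(\xi)^2/2}+N^{-1}\big),\qquad|\phi(\xi)|\le\ell^C\big(e^{-d_{14}(\xi)^2/2}+N^{-5}\big).
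\end{align}

\subsection{Arrays that are not tame}

\begin{lemma}\label{wild}
If $\xi\in\cH$ is not tame and $\|\xi\|\le N$, then $|\phi(\xi)|\le1/N$.
\end{lemma}

\begin{proof}
Put $L=\ell^{5/4}$. Permutations act on arrays by relabelling. We first prove the following claim.

\emph{Claim.} Let $\xi\in\cH$ be not tame, with $\|\xi\|\le2N$, and let $|J|\le2L+2$. Then there are a set $J'$ disjoint from $J$ with $|J'|\le2L+2$, and a random permutation $\sigma$ fixing $J$ pointwise, such that $\xi'=\xi-\sigma\xi$ satisfies
\begin{align}\label{claim}
|\phi(\xi)|^2\le\ep_\sigma|\phi(\xi')|,\qquad\sum_{e\cap J'=\emptyset}(\xi'_e)^2\le4(L+1),\qquad\pr_\sigma\big(d_{14}(\xi')^2<L/40\big)\le e^{-L/64}.
\end{align}

For a transposition $\tau$, the operator $\nabla_\tau=(1-\tau)/2$ is an orthogonal projection. For a family $\cP$ of disjoint transpositions of $[N]\setminus J$, put
\begin{align*}
m_\cP(\xi)=\sum_{\tau\in\cP}\min(1,\|\nabla_\tau\xi\|^2).
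\end{align*}

Suppose that $m_\cP(\xi)<L$ for every such family. Take a maximal family all of whose members have $\|\nabla_\tau\xi\|>1$. Remove its indices and those of $J$ from $[N]$, and call the remaining set $B$. Then $|B^c|\le4L+2$, and $\|\nabla_\tau\xi\|\le1$ for all transpositions of $B$. Let $n=|B|$, and let $\bar\xi\in\cH$ be the average of $\xi$ over the permutations of $B$. By \citet{ds}, in any orthogonal representation of the symmetric group on $n$ letters, the average of the transpositions has no eigenvalue above $(n-3)/(n-1)$ on the orthogonal complement of the invariant vectors. So the average of $\|\nabla_\tau\xi\|^2$ over the transpositions of $B$ is at least $\|\xi-\bar\xi\|^2/(n-1)$. Averaging $m_\cP(\xi)<L$ over all families of $\lfloor n/2\rfloor$ disjoint transpositions of $B$ gives $\|\xi-\bar\xi\|^2\le2L$.

The array $\bar\xi$ has one value $t$ on the singletons of $B$, one value $t'$ on the pairs in $B$, and, for each $i\notin B$, one value $t_i$ on the pairs joining $i$ to $B$. Subtract the element of $\cH^\perp$ that equals $t$ on singletons and $r_i+r_j$ on pairs, where $r_i=t'/2$ on $B$ and $r_i=t_i-t'/2$ off $B$. The result $\kappa$ is supported on $B^c$, its entries are at most $4\|\xi\|$ in modulus, and $\Pi\kappa=\bar\xi$. Thus $\xi$ is tame, a contradiction.

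We can therefore choose $\cP$ with $L\le m_\cP(\xi)\le L+1$. Decompose $\xi=\sum_{\cT\subset\cP}\xi^\cT$ orthogonally, where $\tau\xi^\cT=-\xi^\cT$ for $\tau\in\cT$ and $\tau\xi^\cT=\xi^\cT$ for $\tau\in\cP\setminus\cT$. A cell meets at most two members of $\cP$, so for any array only the components with $|\cT|\le2$ occur. In particular, $\sum_{\tau\in\cP}\|\nabla_\tau\zeta\|^2\le2\|\zeta\|^2$ for all $\zeta$. If $\kappa'$ is supported on at most $14$ indices, then $\nabla_\tau\Pi\kappa'=0$ for all but at most $14$ members of $\cP$. Hence
\begin{align}\label{spread}
2d_{14}(\zeta)^2\ge m_\cP(\zeta)-14\qquad(\zeta\in\cH).
\end{align}

For $\tau\in\cP'\subset\cP$, put $w_\tau=\sum_{\cT\cap\cP'=\{\tau\}}\|\xi^\cT\|^2$. Let $\cP'$ be a uniform subset of $\cP$. Given $\tau\in\cP'$, the variable $w_\tau$ lies in $[0,\|\nabla_\tau\xi\|^2]$ and has mean at least $\|\nabla_\tau\xi\|^2/2$. By concavity, $\min(1,w_\tau)$ then has mean at least $\min(1,\|\nabla_\tau\xi\|^2)/2$. So we can fix a $\cP'$ with $\sum_{\tau\in\cP'}\min(1,w_\tau)\ge L/4$. Let $\cR$ be a uniform subset of $\cP'$, and let $\sigma=\prod_{\tau\in\cR}\tau$. Let $J'$ consist of the indices moved by those $\tau\in\cP$ with $\|\nabla_\tau\xi\|>1$. Then $|J'|\le2L+2$.

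We check the three parts of \eqref{claim}. First, $\phi(\xi)=\ep_\pi\ep_\sigma e^{\ii W(\sigma\xi)}$, and $\sigma$ is uniform on a group. With an independent copy $\tilde\sigma$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\phi(\xi)|^2\le\ep\,\phi(\tilde\sigma\xi-\sigma\xi)=\ep\,\phi(\xi').
\end{align*}
Second, on cells that avoid $J'$ we have $\xi'=\xi-\sigma_0\xi$, where $\sigma_0$ is the product of those $\tau\in\cR$ with $\|\nabla_\tau\xi\|\le1$. By the orthogonal decomposition, $\|\xi-\sigma_0\xi\|^2$ is at most $4\sum\|\nabla_\tau\xi\|^2\le4(L+1)$, the sum being over these $\tau$. Third, $\|\nabla_\tau\xi'\|^2\ge4w_\tau$ for $\tau\in\cR$. Thus $m_\cP(\xi')\ge\sum_{\tau\in\cR}\min(1,w_\tau)$, which is a sum of independent variables in $[0,1]$ with mean at least $L/8$. By Chernoff's bound it is below $L/16$ with probability at most $e^{-L/64}$. Now \eqref{spread} completes the proof of the claim.

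To prove the lemma, apply the claim with $J=\emptyset$ to obtain a set $J_1$ and a random array $\xi'$. Consider a value of $\xi'$ that is not tame. Apply the claim to it with $J=J_1$ to obtain $J_2$ and $\xi''$. The sum of squares of $\xi''$ over cells that avoid $J_2$ is at most $4(L+1)$. Over cells that avoid $J_1$ it is at most $16(L+1)$, because the second permutation maps these cells to one another. A cell that meets both $J_1$ and $J_2$ is contained in $J_1\cup J_2$. Hence $\xi''$ is always tame, with $\kappa=\xi''_{J_1\cup J_2}$ and $\lambda=\Pi(\xi''-\kappa)$. By \eqref{decay} and \eqref{claim},
\begin{align*}
|\phi(\xi')|^2\le\ell^C(e^{-L/80}+N^{-5})+e^{-L/64}\le\ell^CN^{-5}.
\end{align*}
If instead $\xi'$ is tame and $d_{14}(\xi')^2\ge L/40$, then \eqref{decay} gives $|\phi(\xi')|\le\ell^CN^{-5}$ directly. The remaining values of $\xi'$ have probability at most $e^{-L/64}$. Therefore $|\phi(\xi)|^2\le\ell^CN^{-5/2}\le N^{-2}$.
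\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
The matrix \eqref{matrix} has $a_{i+}=(N-2)u_i$ and total sum zero. Lemma~\ref{basic} gives $\sum a_{i+}^2\ge N^3/2$ and $\max|a_{ij}|\le C\sqrt\ell$. Thus $a\in\cA_N$ and $h(a)\ge c/\ell$.

Fix $\xi\in\cH$ with $\|\xi\|=1$, and let $F$ be the distribution function of $W(\xi)$. Let $\mathbf 1_k$ be the indicator array of the singleton $\{k\}$. Choose $k$ and $\theta$ so that $\lambda=\xi-\theta\Pi\mathbf 1_k$ has norm $s=d_1(\xi)$. Then $\lambda$ is orthogonal to $\Pi\mathbf 1_k$, so $\lambda_k=0$ and $\theta^2(1-1/N)+s^2=1$. Let $H$ be the distribution function of $\theta u_{\pi(k)}+sZ$, with $Z$ an independent standard normal variable. Lemma~\ref{basic}(b) gives $\sup|H-\Phi|\le C\ell/N$. The characteristic function of $H$ is $\hat H(t)=\phi_u(t\theta)e^{-t^2s^2/2}$, and we claim that
\begin{align}\label{compare}
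|\phi(t\xi)-\hat H(t)|\le\ell^C/N\qquad(|t|\le N).
\end{align}

If $|t|s>\ell^{2/3}$, both terms are at most $\ell^C/N$ in modulus, by \eqref{decay} and Lemma~\ref{wild}. Otherwise $(t\theta\mathbf 1_k,t\lambda)$ is admissible, and we apply Lemma~\ref{tame} to $\eta=t\theta\mathbf 1_k+t\lambda$. The terms $S=\emptyset$ and $S=\{k\}$ in \eqref{expansion} add up to $\hat H(t)$. By Lemma~\ref{basic}(c), the other singletons contribute at most $\sum_j\ell^2t^2\lambda_j^2/N\le\ell^4/N$. By Lemma~\ref{tame}, the remaining terms contribute at most $\ell^C/N$. This proves \eqref{compare}.

Let $K$ be the law with characteristic function $(1-|t|/N)_+$. The smoothing lemma \citep[Section XVI.3]{feller} states that $\sup|F-\Phi|\le2\sup|(F-\Phi)*K|+C/N$. Fourier inversion for $(F-H)*K$ then gives
\begin{align*}
\sup|F-\Phi|\le C\int_{-N}^N\frac{|\phi(t\xi)-\hat H(t)|}{|t|}\,dt+2\sup|H-\Phi|+\frac CN.
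\end{align*}
For $|t|\le1/N$ the integrand is bounded, since both laws have bounded second moments. For other $t$ we use \eqref{compare}. Hence
\begin{align}\label{final}
\sup|F-\Phi|\le\ell^C/N.
\end{align}
By Lemma~\ref{basic}(d), standardizing $W(\xi)$ adds at most $C\ell^2/N$ to this bound.
\end{proof}

\section{Two complements}

We first quantify what can be achieved as Daniels' condition is gradually relaxed. Let
\begin{align*}
\Delta_N(h)=\inf\{\Delta(a):a\in\cA_N,\ h(a)\ge h\}.
\end{align*}

\begin{theorem}\label{tradeoff}
There are absolute constants $c,C,h_0,N_0>0$ such that, for $0<h\le h_0$ and $N\ge N_0$,
\begin{align*}
c\min(1/h,\log N)\le-\log\Delta_N(h)\le C\min(1/h,\log N).
\end{align*}
\end{theorem}

\begin{proof}
The second inequality follows from Theorem~\ref{main}(i). For the first, let $A=(u,g)$ be the array fixed above, and put $M=(50h)^{-1/2}$ and $\gamma=e^{-M^2/2}+N^{-1/2}$. Obtain $u'$ by truncating the entries of $u$ at $\pm M$ and centering. Then $\max|u_j'|\le2M$, and Lemma~\ref{basic}(b) gives
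\begin{align*}
\|u-u'\|^2/N\le\int(|x|-M)_+^2\,dF_u(x)\le C\gamma.
\end{align*}
Define $a$ by \eqref{matrix} from $A'=(u',g)$, with $\rho=1$ and with $\rho'$ so small that $\max|a_{ij}|\le5M$. If $h_0$ is small and $N_0$ is large, then $h(a)\ge1/(50M^2)=h$. For a unit array $\xi\in\cH$, \eqref{variance} gives $\ep(W_{A'}(\xi)-W_A(\xi))^2\le C\gamma$. So $W_{A'}(\xi)$ has variance $1+O(\sqrt\gamma)$, and it differs from $W_A(\xi)$ by more than $\gamma^{1/3}$ with probability at most $C\gamma^{1/3}$. By \eqref{final}, $\Delta(a)\le C\gamma^{1/3}$, which suffices.
\end{proof}

We next show that the local behaviour of our example is forced. The condition below is a Gaussian analogue of quasi-randomness for graphs \citep{cgw}.

\begin{theorem}\label{character}
For each $N$, let $a\in\cA_N$ have zero diagonal, and suppose that the numbers $a^*_{ij}=a_{ij}-(a_{i+}+a_{j+})/(N-2)$, $i\ne j$, are not all zero. Let $(u_i)$ and $(g_{ij})$ be $(a_{i+})$ and $(a^*_{ij})$, each rescaled to have mean square one. Then $\Delta(a)\rightarrow0$ as $N\rightarrow\infty$ if and only if, for every fixed $v$, the variables
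\begin{align*}
u_{\pi(i)}\quad(1\le i\le v),\qquad g_{\pi(i)\pi(j)}\quad(1\le i<j\le v)
\end{align*}
converge jointly in distribution to independent standard normal variables.
\end{theorem}

\begin{proof}
The matrix $a$ has the form \eqref{matrix} with $A=(u,g)\in\cH$. By \eqref{variance}, $\ep W_A(\xi)^2\rightarrow1$ uniformly over unit arrays $\xi\in\cH$.

Suppose that $\Delta(a)\rightarrow0$, and let $\eta$ be a fixed real array supported on $[v]$. Then $W_A(\eta)=W_A(\Pi\eta)$, and $\|\Pi\eta\|\rightarrow\|\eta\|$ by \eqref{proj}. Hence $W_A(\eta)\rightarrow_dN(0,\|\eta\|^2)$, and the Cram\'er--Wold device gives the joint convergence.

Conversely, assume the joint convergence, and take any sequence of unit arrays $\xi\in\cH$. Let $\psi$ be truncation at $\pm M$, let $A'_e=\psi(A_e)$, and let $Y=\sum\xi_e\psi(Z_e)$ with independent standard normal $Z_e$. Put $\gamma_M=\ep(Z_e-\psi(Z_e))^2$. The variables $A_{\pi(e)}$ converge to $N(0,1)$ together with their second moments. So the upper bound in \eqref{variance} gives
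\begin{align*}
\limsup\ep\big(W_A(\xi)-W_{A'}(\xi)\big)^2\le\gamma_M,\qquad\text{while}\qquad\ep\Big(Y-\sum\xi_eZ_e\Big)^2=\gamma_M.
\end{align*}
For fixed $k$,
\begin{align*}
\ep W_{A'}(\xi)^k=\sum_{r\le2k}\frac1{r!}\sum_{e_1\cup\dots\cup e_k=[r]}\Big(\sum_I\prod_t\xi_{I(e_t)}\Big)\,\ep\prod_tA'_{\pi(e_t)},
\end{align*}
where $I$ runs over the injections $[r]\rightarrow[N]$. The same formula holds for $\ep Y^k$ with $\psi(Z_{e_t})$ in place of $A'_{\pi(e_t)}$. The sums over $I$ are bounded by Lemma~\ref{summation}, so $\ep W_{A'}(\xi)^k-\ep Y^k\rightarrow0$. The variables $Y$ are uniformly sub-Gaussian. Along any subsequence on which $Y$ converges in distribution, the method of moments therefore gives the same limit for $W_{A'}(\xi)$. Letting $M\rightarrow\infty$ shows that $W_A(\xi)\rightarrow_dN(0,1)$. As the sequence $\xi$ was arbitrary and $\Phi$ is continuous, $\Delta(a)\rightarrow0$.
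\end{proof}

\end{document}
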